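# Sharp Restricted Isometry Constants for Random Channel Sounding in Hybrid Millimeter-Wave Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid millimeter wave receiver observes an $N_r\times N_t$ channel through $N$ radio frequency (RF) chains, so $K$ channel uses yield $M=KN$ samples. Zhang, Kim, Love, and Perrins proposed sounding with random phases, and asserted that it has the rank-$L$ restricted isometry property (RIP) once $M\ge 2L(N_r+N_t+1)$. This assertion is false, and we replace it by sharp results for the same sounding scheme. With $\eta^2=\min\{1,\,N_t/K+L(N_r+N_t)/M\}$, the lower isometry constant has order $\eta$ and the upper one has order $\eta+N_rN_t/M$, provided $\ln N_t\le N_r$. The bounds match without logarithmic factors. We also find the exact large-array limits of both constants, one of which has a phase transition. When the rank and the number of RF chains are small relative to the arrays, the RIP with constant $\delta$ has a sharp threshold at $M=N_rN_t/\delta$. Finally, we show that the minimax estimation error is attained, up to a constant, from the optimal order of channel uses, $N_t+L(N_r+N_t)/N$.

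## I. Introduction

Millimeter wave links use large antenna arrays driven by few RF chains. Each channel use therefore reveals only a few linear combinations of the channel entries. Since the channel has low rank, one hopes to estimate it from a number of samples comparable to its degrees of freedom. The usual tool for proving this is the RIP [2], [3].

Zhang, Kim, Love, and Perrins [1] studied open-loop sounding in which all phase shifters are set independently and uniformly. Their main theorem [1, Theorem 3] asserts concentration at a rate exponential in $M$, and deduces the RIP for $M\ge 2L(N_r+N_t+1)$. Their proof treats the entries of the sampling matrices as independent. However, these matrices have rank one, and the $N$ samples of a channel use share one precoder. The first kind of dependence is known to obstruct the RIP [4], [5]. The second falls outside the theory of independent rank-one measurements.

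In this paper, we determine the isometry constants of the sounding map of [1], taking both dependencies into account. Theorem 1 shows that, for small $\delta$, the number of channel uses needed for the lower half of the RIP is

$$K\asymp \frac1{\delta^2}\Big(N_t+\frac{L(N_r+N_t)}N\Big),\tag{1}$$

and the number needed for the full RIP is

$$K\asymp \frac1{\delta^2}\Big(N_t+\frac{L(N_r+N_t)}N\Big)+\frac{N_rN_t}{N\delta}.\tag{2}$$

Theorem 2 gives the exact limits of both constants. To our knowledge, (2) and its sharp threshold are new even for $N=1$. Theorem 3 shows that the lower half suffices for estimation. It improves the mean squared error (MSE) bound of [1] by a factor of order $L(N_r+N_t)/M$, which is best possible.

Section II gives the model and reviews earlier work. Section III explains why [1, Theorem 3] must be replaced. Section IV establishes the RIP, Section V treats the estimation error, and Section VI concludes. Longer proofs are in the appendices.

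*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. We put $\langle X,Y\rangle=\operatorname{tr}(X^HY)$ and $x_+=\max(x,0)$. The positive constants $c,C$ are absolute, $C_\varepsilon$ depends only on $\varepsilon$, and all may change between lines. We write $a\asymp b$ for $cb\le a\le Cb$, and "w.h.p." for "with probability tending to one."

## II. System Model

### A. Signal Model

Throughout, $N_r,N_t\ge2$, $1\le N\le N_r$, and $1\le L\le\min(N_r,N_t)$. We write

$$M=KN,\qquad D=L(N_r+N_t).$$

A *phase matrix* has independent entries uniform on the unit circle. Let $W_1,\dots,W_K\in\mathbb C^{N_r\times N}$ and $F=[f_1,\dots,f_K]\in\mathbb C^{N_t\times K}$ be independent phase matrices, and let $w_{k,i}$ be the $i$th column of $W_k$. Channel use $k$ employs the precoder $f_k/\sqrt{N_t}$ and the combiner $W_k/\sqrt{N_r}$, with independent antenna noise $n_k\sim\mathcal{CN}(0,\sigma^2I)$. After scaling by $\sqrt{N_rN_t/M}$, the observation is $y=\mathcal A(H)+e$, where

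$$\mathcal A(H)=M^{-1/2}\big(W_k^HHf_k\big)_{k\le K},\qquad e=\sqrt{N_t/M}\,\big(W_k^Hn_k\big)_{k\le K}.\tag{3}$$

This $\mathcal A$ is exactly the map $\hat{\mathcal A}_{\mathcal S}$ of [1, Theorem 3].

Let $\mathcal S_L$ be the set of matrices of rank at most $L$ and unit Frobenius norm. Define

$$\delta_L^-=1-\min_{H\in\mathcal S_L}\|\mathcal A(H)\|^2,\qquad \delta_L^+=\max_{H\in\mathcal S_L}\|\mathcal A(H)\|^2-1.$$

The RIP constant is $\delta_L=\max(\delta_L^-,\delta_L^+)$.

### B. Low-Rank Matrix Reconstruction from Rank-One Samples

The closest earlier results concern independent samples, which corresponds to $N=1$.

*1) Two-sided isometry:* Cai and Zhang [4] showed that Gaussian rank-one measurements need order $N_rN_t$ samples for the RIP; see also [5]. In the other direction, the subspace embedding theorem of Beretta and Musco [6], applied to the whole matrix space, gives the RIP from $O(\delta^{-2}N_rN_t\ln^3(N_rN_t/\delta))$ real subgaussian samples. Zhang and Wang [7] asserted the RIP from $O(D)$ unit-modulus samples. Lemma 1 below shows that this is impossible with a dimension-free constant.

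*2) Substitutes for the RIP:* Recovery from $O(D)$ independent samples follows from $\ell_1/\ell_2$ bounds [4], [8] or small-ball estimates [9]. McRae [10] combined lower isometry with upper isometry on one tangent space, and obtained a benign nonconvex landscape from $O(D\ln(N_r+N_t))$ samples.

These results do not determine the isometry constants. For $N>1$, keeping one sample per channel use restores independence, but discards the gain from multiple RF chains.

### C. General Statement of Technique

For each matrix in a net, we set aside the channel uses whose precoders it amplifies most. The remaining samples nearly preserve inner products. The samples set aside are controlled by the norm of $\mathcal A$ restricted to a few channel uses. This splitting, and the decoupling used to bound that norm, adapt ideas of Bourgain [11] and of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann [12] to dependent blocks. The exact limits follow by reduction to a spiked covariance matrix, whose phase transition is that of [13], [14].

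## III. Limits of Subspace Sampling

The following lemma applies to every design. Part (b) is the observation of [4], [5] in deterministic form.

**Lemma 1.** Let $W_k$ and $f_k$ in (3) be arbitrary.

(a) If $\delta_L^-<1$, then $K\ge N_t$ and $M\ge D/2$.

(b) We have $(1+\delta_L^+)M\ge(1-\delta_L^-)N_rN_t$.

*Proof:* If $K<N_t$, some $v\ne0$ is orthogonal to every $f_k$, and $\mathcal A(uv^H)=0$ for all $u$. Moreover, $\delta_L^-<1$ makes $\mathcal A$ injective on the matrices supported on $L$ given rows, and likewise for columns. This proves (a).

Write the samples as $\langle X_i,H\rangle$ with $\operatorname{rank}X_i\le1$. Testing on $H=X_i$ gives $\|X_i\|_F^2\le1+\delta_L^+$. Summing over the standard basis matrices gives $\sum_i\|X_i\|_F^2\ge(1-\delta_L^-)N_rN_t$. ∎

**Remark 1.** For the random design, the matrix

$$H_0=w_{1,1}f_1^H/\sqrt{N_rN_t}\tag{4}$$

shows that $\delta_L\ge N_rN_t/M-1$ for every realization. The parameters $N_r=36$, $N_t=144$, $L=N=4$, $K=384$ simulated in [1] satisfy its sample condition, yet give $\delta_L\ge2.375$.

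The concentration inequality in [1, Theorem 3] also fails. For $H=e_1(e_1+e_2)^T/\sqrt2$, the quantity $\|\mathcal A(H)\|^2-1$ is an average of $K$ cosines of independent uniform angles. Its modulus is at least $1/2$ with probability at least $2\cdot3^{-K}$. This exceeds the asserted bound $2e^{-KN/24}$ when $N\ge27$.

The error originates in the independence claim of [1, Lemma 1]. In addition, the exponent $q$ in [1, Theorem 3] is negative, so its RIP probability bound is vacuous as printed.

## IV. Restricted Isometry Property

### A. Preliminaries

We use the following standard facts.

**(F1)** If $h$ is a real $\lambda$-Lipschitz function of independent uniform points on the unit circle, then $\Pr(|h-\mathbb Eh|>\lambda s)\le2e^{-cs^2}$. This follows from the logarithmic Sobolev inequality on the circle [15]. The mean may be replaced by a median or, if $h\ge0$, by $(\mathbb Eh^2)^{1/2}$. In particular, a linear form in the phases is subgaussian, with parameter at most $C$ times the norm of its coefficients.

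**(F2)** Bernstein's inequality [16]: a sum of independent variables with subexponential norms at most $b_i$ is within $C\big((u\sum b_i^2)^{1/2}+u\max b_i\big)$ of its mean, with probability at least $1-4e^{-u}$.

**(F3)** If $X$ is a $p\times q$ phase matrix, $p\to\infty$, and $p/q\to\xi\in(0,\infty)$, the spectral distribution of $XX^H/q$ tends to the Marchenko–Pastur law $\mu_\xi$. Its extreme eigenvalues tend in probability to $(1-\sqrt\xi)_+^2$ and $(1+\sqrt\xi)^2$ [17].

**Lemma 2.** Let $X$ be a $p\times q$ phase matrix, $B$ a fixed matrix, and $t\ge0$. With probability at least $1-e^{-t}$,

$$\big\|X^HB^HBX-\|B\|_F^2I\big\|\le C\|B\|\|B\|_F\sqrt{q+t}+C\|B\|^2(q+t),$$

and hence $\|BX\|\le\|B\|_F+C\|B\|\sqrt{q+t}$.

*Proof:* For a unit vector $v$, the function $\|BXv\|$ is $\|B\|$-Lipschitz with mean square $\|B\|_F^2$. Apply (F1) on a $1/4$-net of the sphere with at most $9^{2q}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. ∎

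Let $F_J$ consist of the columns of $F$ indexed by $J$, and put

$$\ell_j=\ln(eK/j),\qquad \varphi_j=\max_{|J|\le j}\|F_J\|,\qquad \kappa=\max_k\|W_k\|^2.$$

By Lemma 2 and $\binom Kj\le e^{j\ell_j}$, each of the following holds with probability at least $1-e^{-t}$:

$$\|FF^H/K-I\|\le C\sqrt{(N_t+t)/K}+C(N_t+t)/K,\tag{5}$$

$$\varphi_j\le\sqrt{N_t}+C\sqrt{j\ell_j+t}\quad\text{for all }j\le K,\tag{6}$$

$$\sqrt\kappa\le\sqrt{N_r}+C\sqrt{N+\ln K+t}.\tag{7}$$

**Lemma 3.** For $0<\varepsilon\le1/4$, there is an $\varepsilon$-net $\mathcal N_\varepsilon\subset\mathcal S_L$ of size at most $e^{C_\varepsilon D}$. Every matrix has an expansion $H=\sum_{G\in\mathcal N_\varepsilon}c_GG$ with $c_G\ge0$ and

$$\sum c_G\le2\big(\|H\|_F+\|H\|_*/\sqrt L\big).$$

If $H\in\mathcal S_L$, one can take $\sum c_G\le1+3\varepsilon$.

*Proof:* The size bound is [3, Lemma 3.1], applied to the real representation of complex matrices. Subtract from $H\in\mathcal S_L$ its nearest net point. The remainder splits into two matrices of rank at most $L$ whose norms sum to at most $\sqrt2\varepsilon$. Iterating gives $\sum c_G\le(1-\sqrt2\varepsilon)^{-1}\le1+3\varepsilon$.

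For general $H$, split the ordered singular values into groups of $L$. The Frobenius norms of the groups sum to at most $\|H\|_F+\|H\|_*/\sqrt L$. ∎

### B. RIP Proof

The first lemma describes the samples outside a small set of channel uses.

**Lemma 4.** Let $t\ge1$, $0<\varepsilon\le1/4$, and let $m$ be an integer with $N_t+t+D/N\le m\le K$. Put $\rho=\sqrt{m/K}$. With probability at least $1-Ce^{-t}$, there are vectors $b_G,\tilde b_G,p_G\in\mathbb C^M$, for $G\in\mathcal N_\varepsilon$, with the following properties. We have $\mathcal A(G)=b_G+p_G$, the vector $p_G$ is the restriction of $\mathcal A(G)$ to $m$ channel uses, and for all $G,G'\in\mathcal N_\varepsilon$:

(a) $|\langle v,v'\rangle-\langle G,G'\rangle|\le C_\varepsilon\rho$ for $v\in\{b_G,\tilde b_G\}$ and $v'\in\{b_{G'},\tilde b_{G'}\}$;

(b) $|\langle p_G,\tilde b_{G'}\rangle|\le C_\varepsilon\rho$;

(c) $|\langle p_G,b_{G'}\rangle|\le C_\varepsilon\sqrt\rho\,\|p_G\|$.

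*Proof:* See Appendix A.

Let $\alpha_m$ be the largest operator norm, on matrices of any rank, of the map obtained from $\mathcal A$ by keeping $m$ channel uses.

**Lemma 5.** Let $1\le m\le K$, $t\ge1$, and $0<\varepsilon\le1/4$. With probability at least $1-2e^{-t}$,

$$\alpha_m^2\le(1+C\varepsilon)\frac{\kappa(N_t+C_\varepsilon t)}M+C_\varepsilon\sqrt{m/K}.$$

*Proof:* See Appendix B.

Now define

$$\eta_t=\min\Big\{1,\sqrt{\frac{N_t+t}K+\frac DM}\Big\},\qquad\eta=\eta_0.$$

**Lemma 6.** We have $\mathbb E\delta_L^-\ge c\eta$ and $\mathbb E\delta_L^+\ge c(\eta+N_rN_t/M)$.

*Proof:* See Appendix C.

These lemmas yield the main theorem.

**Theorem 1.** Let $t\ge1$ and $0<\varepsilon<1$. With probability at least $1-Ce^{-t}$,

$$\delta_L^-\le C\eta_t,\qquad \delta_L^+\le(1+\varepsilon)\frac{\kappa(N_t+C_\varepsilon t)}M+C_\varepsilon\eta_t,\tag{8}$$

and every matrix $H$, of any rank, satisfies

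$$\|\mathcal A(H)\|^2\ge\|H\|_F^2-C\eta_t\big(\|H\|_F+\|H\|_*/\sqrt L\big)^2.\tag{9}$$

Moreover,

$$\mathbb E\delta_L^-\asymp\eta,\qquad\text{and, if }\ln N_t\le N_r,\qquad \mathbb E\delta_L^+\asymp\eta+\frac{N_rN_t}M.\tag{10}$$

*Proof:* If $\eta_t=1$, then (9) and the first bound in (8) are trivial, and the second follows from Lemma 5 with $m=K$. Otherwise take $m=\lceil N_t+t+D/N\rceil\le K$, so that $\rho\le\sqrt2\eta_t$.

Expand $H$ over $\mathcal N_{1/4}$ and put $z=\sum c_G\tilde b_G$. By Lemma 4(a) and (b), both $\langle\mathcal A(H),z\rangle$ and $\|z\|^2$ are within $C\rho(\sum c_G)^2$ of $\|H\|_F^2$. The inequality

$$\|\mathcal A(H)\|^2\ge2\operatorname{Re}\langle\mathcal A(H),z\rangle-\|z\|^2$$

now proves (9), and with it the bound on $\delta_L^-$.

For the upper bound, we may assume $\varepsilon\le1/4$. Expand $H\in\mathcal S_L$ over $\mathcal N_\varepsilon$, and put $b=\sum c_Gb_G$ and $p=\sum c_Gp_G$. Then $\mathcal A(H)=b+p$, and

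$$\|b\|^2\le1+C_\varepsilon\rho,\qquad \|p\|\le(1+3\varepsilon)\alpha_m,\qquad |\langle p,b\rangle|\le C_\varepsilon\sqrt\rho\,\alpha_m.$$

Hence $\delta_L^+\le(1+C\varepsilon)\alpha_m^2+C_\varepsilon\rho$. Lemma 5 and a rescaling of $\varepsilon$ give (8).

For (10), note that $\eta_t\le\eta\sqrt{1+t}$. If $\ln N_t\le N_r$, then also

$$\frac{N_t\ln K}M\le\frac{N_rN_t}M+\frac{N_t}K\Big(\ln\frac K{N_t}\Big)_+\le\frac{N_rN_t}M+\eta.$$

So (7) and (8) give $\delta_L^-\le C\sqrt t\,\eta$ and $\delta_L^+\le Ct^2(\eta+N_rN_t/M)$, with probability at least $1-Ce^{-t}$. Integrating the tails gives the upper bounds in (10), and Lemma 6 gives the lower bounds. ∎

**Remark 2.** Let $0<\delta<1$. If $K$ exceeds a large constant times (1), then $\delta_L^-\le\delta$ with probability at least $1-Ce^{-c\delta^2K}$. If $\ln N_t\le N_r$ and $K$ exceeds a large constant times (2), then $\delta_L\le\delta$ with probability at least $1-Ce^{-\min(N_r,N_t)}$.

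Conversely, the tail bounds above control the second moments of $\delta_L^\pm$. By the Paley–Zygmund inequality, each constant exceeds half its mean with probability at least $c$. Thus (1) and (2) are also necessary for $\delta\le c$.

### C. Asymptotic Analysis

For large arrays the constants can be found exactly. The rank is allowed to grow.

**Theorem 2.** Suppose $N_t\to\infty$ and $D/M\to0$. The following limits hold in probability.

(i) If $N_t/K\to\xi\in[0,\infty)$, then

$$\delta_L^-\to1-(1-\sqrt\xi)_+^2.$$

(ii) If $\ln N_t=o(N_r)$, $N/N_r\to\nu\in[0,1]$, and $N_rN_t/M\to\gamma\in(0,\infty)$, then both $\delta_L^+$ and $\delta_L$ tend to

$$\Gamma(\nu,\gamma)=\begin{cases}2\sqrt{\gamma\nu}+\gamma\nu,&\gamma\le\dfrac{\nu}{(1+2\sqrt\nu)^2},\\[3mm] \gamma(1+\sqrt\nu)^2+\dfrac{\nu}{1+2\sqrt\nu},&\text{otherwise.}\end{cases}\tag{11}$$

*Proof:* See Appendix D.

**Remark 3.** We have $\Gamma(0,\gamma)=\gamma$. Hence, for $N=o(N_r)$, $\ln N_t=o(N_r)$, and every rank $L=o(\min(N_r,N_t))$, the RIP with constant $\delta$ has a sharp threshold at $M=N_rN_t/\delta$. In the first branch of (11), the distortion comes from the precoders collectively. In the second, the worst channel aligns with the combiner of a single channel use.

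**Remark 4.** For fixed $L$ and $N$ proportional to $N_r+N_t$, [1, Remark 1] predicts a bounded number of channel uses. The true threshold is $K=N_t$. Fewer uses leave a rank-one channel invisible, whereas $(1+\varepsilon)N_t$ uses keep $\delta_L^-$ bounded away from one w.h.p.

## V. Estimation Error Analysis

Consider the estimators

$$\widehat H_1\in\operatorname*{argmin}_{\operatorname{rank}X\le L,\ \|X\|_F^2\le\beta}\|y-\mathcal A(X)\|^2,\qquad \widehat H_2\in\operatorname*{argmin}_X\ \|y-\mathcal A(X)\|^2+\frac{4\zeta}{\sqrt L}\|X\|_*.$$

Here $\zeta=C_0\sigma\sqrt{N_rN_tD/M}$, with $\sigma>0$ and $C_0$ a sufficiently large absolute constant. The first is the subspace decomposition estimator of [1] with target rank $L$. The second is a convex program.

**Theorem 3.** Suppose $K\ge C(N_t+D/N)$ and $\ln K\le N_r$. With probability at least $1-Ce^{-\min(N_r,N_t)}$ over the sampling signals, the following hold for every $H$ of rank at most $L$.

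(i) If $\beta\ge\|H\|_F^2$, then, averaging over the noise,

$$\mathbb E\|\widehat H_1-H\|_F^2\le C\sigma^2N_rN_t\frac DM.$$

(ii) With probability at least $1-e^{-D}$ over the noise, $\|\widehat H_2-H\|_F\le56\zeta$.

Conversely, for any fixed unit-norm precoders and $N$-column combiners, every estimator has worst-case MSE at least $\sigma^2N_rN_tD/(2M)$ over channels of rank at most $L$.

*Proof:* See Appendix E.

**Remark 5.** The noise term in the MSE bound derived from [1, Theorem 4] is at least $4\sigma^2N_rN_t$, however long the training. Theorem 3 gains the factor $D/M$, and its number of channel uses is order-optimal by Lemma 1(a). For independent rank-one samples, rates of this form go back to [4]. Theorem 3 shows that sharing a precoder among $N$ samples costs only the term $N_t$ in the overhead.

## VI. Conclusions

We determined the order of both isometry constants of random hybrid sounding, together with their exact limits when $D/M\to0$. The full RIP requires order $N_rN_t$ samples. Its lower half holds from order $N_t+D/N$ channel uses and already gives minimax-optimal estimation. The exact limits for $M$ proportional to $D$, and the global convergence of the alternating algorithm of [1], are not addressed here.

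## Appendix A: Proof of Lemma 4

Condition on an $F$ satisfying (5) and (6). Then $\|FF^H/K-I\|\le C\rho$, and $\varphi_j^2\le Cj\ell_j$ for $j\ge m$. Since $\ell_m=1+2\ln(1/\rho)$, we have $\rho\ell_m\le C$.

Put $s_k(G)=\|Gf_k\|$, and let $J_G$ index the $m$ largest of these numbers. For every set $J$,

$$\sum_{k\in J}s_k(G)^2=\|GF_J\|_F^2\le\varphi_{|J|}^2.$$

For $j\ge m$, the $j$th largest $s_k(G)^2$ is therefore at most $C\ell_j$. As $\sum_j\ell_j^2\le CK$,

$$\max_{k\notin J_G}s_k(G)^2\le C\ell_m,\qquad\sum_{k\notin J_G}s_k(G)^4\le CK.\tag{12}$$

Let $x_{k,i}(G)=w_{k,i}^HGf_k$. These variables are independent over $(k,i)$ and subgaussian with parameter $Cs_k(G)$. Let $p_G$ and $b_G$ be the restrictions of $\mathcal A(G)$ to $J_G$ and its complement. Obtain $\tilde b_G$ from $b_G$ by zeroing the entries with $|x_{k,i}(G)|>\rho^{-1/2}$.

We prove each estimate for a fixed pair $G,G'$ with failure probability $Ce^{-u}$, where $u=C_\varepsilon mN$. Since $mN\ge D+t$, a union bound then covers all pairs.

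(a) The quantity $M\langle v,v'\rangle$ is a sum of independent terms indexed by $k\notin J_G\cup J_{G'}$ and $i\le N$. Their subexponential norms are at most $Cs_k(G)s_k(G')$. By (F2) and (12),

$$|\langle v,v'\rangle-\mathbb E\langle v,v'\rangle|\le C\big(\sqrt{u/M}+u\ell_m/M\big)\le C_\varepsilon\rho.$$

Without zeroing, the mean is $K^{-1}\sum_{k\notin J_G\cup J_{G'}}\langle Gf_k,G'f_k\rangle$. It differs from $\langle G,G'\rangle$ by at most $\|FF^H/K-I\|+2\varphi_m^2/K\le C\rho$. Zeroing changes the mean of a term $\bar xx'$ by at most

$$\rho\,\mathbb E\big[|x||x'|(|x|^2+|x'|^2)\big]\le C\rho\big(s_k(G)^4+s_k(G')^4\big).$$

By (12), this changes $\mathbb E\langle v,v'\rangle$ by at most $C\rho$.

(b) We have $|\langle p_G,\tilde b_{G'}\rangle|\le M^{-1}\rho^{-1/2}\sum_{k\in J_G}\sum_i|x_{k,i}(G)|$. The double sum has mean at most $N\sqrt m\,\varphi_m$ and is $\sqrt N\varphi_m$-Lipschitz in the combiners. By (F1), it is at most $C_\varepsilon Nm\sqrt{\ell_m}$. The inner product is thus at most $C_\varepsilon\rho^{3/2}\sqrt{\ell_m}\le C_\varepsilon\rho$.

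(c) Consider the norm of the restriction of $b_{G'}$ to $J_G$. Its mean square is at most $\varphi_m^2/K$, and it is $C\sqrt{\ell_m/M}$-Lipschitz by (12). By (F1), it is at most $C_\varepsilon\rho\sqrt{\ell_m}\le C_\varepsilon\sqrt\rho$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B: Proof of Lemma 5

For $z=(z_k)_{k\le K}$ with $z_k\in\mathbb C^N$, put

$$\mathcal Bz=\sqrt M\mathcal A^*(z)=\sum_kW_kz_kf_k^H.$$

Then $a=\sqrt M\alpha_m$ is the maximum of $\|\mathcal Bz\|_F$ over unit vectors with at most $m$ nonzero blocks.

Condition on an $F$ satisfying (6). Let $j_0$ be the largest $j\le m$ with $j\ell_j\le\varepsilon^2N_t+t$, or $j_0=1$ if there is none. Since $\varphi_1^2=N_t$, in both cases

$$N_t\le\varphi_{j_0}^2\le(1+C\varepsilon)N_t+C_\varepsilon t.\tag{13}$$

For $j_0<j\le m$, we have $j\ell_j>t$ and $\varphi_j\le C\varepsilon^{-1}\sqrt{j\ell_j}$.

*Step 1: Disjoint supports.* We claim that, with probability at least $1-e^{-t}$,

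$$|\langle\mathcal Bx,\mathcal Bx'\rangle|\le Ca\varphi_j\sqrt{jN\ell_j}\tag{14}$$

whenever $j_0<j\le m$, $\max_k\|x_k\|\le1$, $\|x'\|\le1$, and $x,x'$ are supported on disjoint sets of blocks $T,T'$ with $|T|+|T'|\le j$.

Fix these data and condition on the $W_k$ with $k\in T'$, so that $Y=\mathcal Bx'$ is fixed. Then $\langle Y,\mathcal Bx\rangle=\sum_{k\in T}(Yf_k)^HW_kx_k$ is a linear form in independent phases. Its coefficients have norm at most $\|YF_T\|_F\le\varphi_j\|Y\|_F$. So its modulus is at most $C\varphi_j\|Y\|_F\sqrt u$, except with probability $2e^{-u}$.

There are at most $3^je^{j\ell_j}$ pairs $(T,T')$. For each, the two unit balls have $1/2$-nets, in their own norms, with at most $5^{2Nj}$ pairs of points. Taking $u=CjN\ell_j$ makes the total failure probability for this $j$ at most $e^{-j-j\ell_j}\le e^{-j-t}$. Finally, $\|Y\|_F\le a$, and passing from the nets to the balls costs a factor $4$. This proves (14).

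*Step 2: Telescoping.* Let $z$ attain $a$, and let $z^{(j)}$ keep its $j$ largest blocks. Directly,

$$\|\mathcal Bz^{(j_0)}\|_F^2\le\kappa\varphi_{j_0}^2\|z^{(j_0)}\|^2.$$

Put $j_i=\min(2^ij_0,m)$, stopping when $m$ is reached. For $i\ge1$, set $x=z^{(j_i)}-z^{(j_{i-1})}$ and $x'=z^{(j_i)}+z^{(j_{i-1})}$. Then $\max_k\|x_k\|^2\le2/j_i$, $\|x'\|\le2$, and

$$\|\mathcal Bz^{(j_i)}\|_F^2-\|\mathcal Bz^{(j_{i-1})}\|_F^2=\operatorname{Re}\langle\mathcal Bx,\mathcal Bx'\rangle.$$

On the right, the terms with equal block indices sum to at most $\kappa N_t\|x\|^2$. The other terms sum to $4\,\mathbb E_T\operatorname{Re}\langle\mathcal Bx_T,\mathcal Bx'_{T^c}\rangle$, where $T$ is a uniformly random set of blocks. By (14), this is at most $C\varepsilon^{-1}a\sqrt{j_iN}\,\ell_{j_i}$.

Since $\sqrt j\,\ell_j\le C(j/m)^{1/4}\sqrt m\,\ell_m$ for $j\le m$, summing over $i$ gives

$$a^2\le\kappa\varphi_{j_0}^2+C\varepsilon^{-1}a\sqrt{mN}\,\ell_m\le\kappa\varphi_{j_0}^2+\varepsilon a^2+C_\varepsilon mN\ell_m^2.$$

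Rearrange, divide by $M$, and use (13) and $(m/K)\ell_m^2\le C\sqrt{m/K}$. ∎

## Appendix C: Proof of Lemma 6

For $H_0$ in (4), direct calculation gives

$$M\,\mathbb E\|\mathcal A(H_0)\|^2=N_rN_t+(N-1)N_t+M-N.$$

Hence $\mathbb E\delta_L^+\ge(N_rN_t-1)/M$. It remains to show $\mathbb E\delta_L^\pm\ge c\eta$.

Restrict $\mathcal A$ to the matrices supported on a fixed $a\times b$ block with $\min(a,b)\le L$, and shorten $W_k,f_k$ accordingly. The Gram matrix of the restriction is

$$I+E=\frac1K\sum_kP_k,\qquad P_k=(\bar f_kf_k^T)\otimes(W_kW_k^H/N).$$

Its diagonal entries equal one, so $\operatorname{tr}E=0$. The positive and negative eigenvalues of $E$ thus each contribute half of $\operatorname{tr}|E|$. With $\tau=\mathbb E\operatorname{tr}/(ab)$, this gives

$$\mathbb E\delta_L^\pm\ge\tau(|E|)/2.$$

We have $\mathbb EP_k=I$ and $\mathbb EP_k^2=rI$, where $r=b(N+a-1)/N$. Choose whichever of $(a,b)=(L,N_t)$ and $(N_r,L)$ gives the larger $r$. Then $r\ge2$ and $r\ge(N_t+D/N)/3$.

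Suppose $r\le4K$. By Lemma 2, $\tau(P_k^4)\le b^3\,\mathbb E\|W_k\|^6/N^3\le Cr^3$. Expand $E$ in the independent centered matrices $P_k-I$, and use $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$ for Hermitian $X,Y$. This gives

$$\tau(E^2)=\frac{r-1}K,\qquad\tau(E^4)\le\frac{Cr^3}{K^3}+\frac{3r^2}{K^2}\le\frac{Cr^2}{K^2}.$$

By Hölder's inequality, $\tau(|E|)\ge\tau(E^2)^{3/2}\tau(E^4)^{-1/2}\ge c\sqrt{r/K}\ge c\eta$.

If $r>4K$, then $b>2K$ or $ab>2M$. In either case, $\operatorname{rank}(I+E)\le K\min(a,N)<ab/2$. At least half of the eigenvalues of $E$ equal $-1$, so $\tau(|E|)\ge1/2$. ∎

## Appendix D: Proof of Theorem 2

Part (i) for $\xi=0$ follows from Theorem 1.

In part (ii), $\ln K=o(N_r)$ and $N_t/K\to\xi=\gamma\nu$. Suppose $\nu=0$. Then (7) and (8), with $t=\sqrt{\min(N_r,N_t)}$ and $\varepsilon$ arbitrarily small, give $\delta_L^+\le\gamma+o(1)$. Conversely, the first channel use contributes at least $N_rN_t/M$ to $\|\mathcal A(H_0)\|^2$. Theorem 1, applied to the other $K-1$ uses, shows that they contribute at least $1-o(1)$. This settles $\nu=0$.

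From now on $\xi>0$, so $D/M\to0$ forces $N\to\infty$. Fix a small $\varepsilon>0$ and put $a_k(H)=N^{-1/2}\|W_k^HHf_k\|$. We use two observations.

**(O1)** Call $k$ *bad* for $G$ if $\big|a_k(G)-\|Gf_k\|\big|>\varepsilon\|Gf_k\|$. Given $F$, these events are independent, each with probability at most $2e^{-c\varepsilon^2N}$. The probability that some $G\in\mathcal N_{\varepsilon^2}$ has more than $\varepsilon K$ bad indices is at most $e^{C_\varepsilon D}4^Ke^{-c\varepsilon^3M}\to0$.

**(O2)** Let $h_J(F)$ be identically distributed $\Lambda/\sqrt K$-Lipschitz functions, indexed by the sets $J$ of size $\lceil\varepsilon K\rceil$. By (F1) and a union bound, w.h.p. they all lie within $C\Lambda\sqrt{\varepsilon\ln(e/\varepsilon)}$ of their median.

*Part (i).* Since $\|\mathcal A(e_1v^H)\|^2=\|F^Hv\|^2/K$, (F3) gives $1-\delta_L^-\le(1-\sqrt\xi)_+^2+o(1)$. Only the reverse inequality for $\xi<1$ remains.

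Condition on $\|F\|\le3\sqrt K$, which holds w.h.p. For $G\in\mathcal S_L$, the average $K^{-1}\sum_ka_k(G)$ has mean at most $3$ and is $3/\sqrt M$-Lipschitz. By (F1) and Lemma 3, w.h.p.

$$K^{-1}\sum_ka_k(R)\le C\|R\|_F\quad\text{whenever }\operatorname{rank}R\le2L.$$

Write $H\in\mathcal S_L$ as $G+R$ with $G\in\mathcal N_{\varepsilon^2}$ and $\|R\|_F\le\varepsilon^2$. At most $C\varepsilon K$ indices are bad for $G$ or have $a_k(R)>\varepsilon$. Enclose them in a set $J$ of size $\lceil C\varepsilon K\rceil$. The triangle inequality on the remaining indices gives

$$\|\mathcal A(H)\|\ge(1-\varepsilon)h_J-\varepsilon,\qquad h_J=\lambda_{\min}(F_{J^c}F_{J^c}^H/K)^{1/2}.$$

By (F3), the median of $h_J$ tends to $\sqrt{1-C\varepsilon}-\sqrt\xi$. Apply (O2) with $C\varepsilon$ in place of $\varepsilon$, and let $\varepsilon\to0$.

*Part (ii), $\nu>0$.* Put $\theta=(1+\nu^{-1/2})^2$. By (F1), (F3), and $\ln K=o(N)$, both $\kappa/N$ and $\|W_1\|^2/N$ tend to $\theta$. For $\lambda>\lambda_+=(1+\sqrt\xi)^2$, let

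$$\psi(\lambda)=\xi\int\frac{d\mu_\xi(x)}{\lambda-x}.$$

This function decreases from $\sqrt\xi/(1+\sqrt\xi)$ to $0$, and satisfies the Marchenko–Pastur equation $\lambda=\xi/\psi+1/(1-\psi)$ [17]. Therefore

$$\Phi:=\inf\{\lambda>\lambda_+:\theta\psi(\lambda)<1\}=\begin{cases}\lambda_+,&\theta\le1+\xi^{-1/2},\\ \xi\theta+\theta/(\theta-1),&\text{otherwise.}\end{cases}$$

Substitution gives $\Phi=1+\Gamma(\nu,\gamma)$. We show that $1+\delta_L^+\to\Phi$.

For the upper bound, fix $\lambda>\Phi$ and $\theta'>\theta$ with $\theta'\psi(\lambda)<1$. For $|J|=\lceil\varepsilon K\rceil$, put

$$S_J=(F_{J^c}F_{J^c}^H+\theta'F_JF_J^H)/K.$$

W.h.p., every index satisfies $a_k(G)^2\le\theta'\|Gf_k\|^2$. So (O1) and Lemma 3 give

$$1+\delta_L^+\le(1+C\varepsilon)\max_J\|S_J\|.\tag{15}$$

Fix $J$, and obtain $S'$ from $FF^H/K$ by resampling the columns in $J$. Then $S'$ is independent of $F_J$, and $S_J\preceq S'+\theta'F_JF_J^H/K$. By (F3), w.h.p. the matrix $B=(\lambda I-S')^{-1/2}$ exists, its norm is bounded, and $\|B\|_F^2/K\to\psi(\lambda)$. Lemma 2 with $t=\varepsilon K$ gives

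$$\|BF_J\|/\sqrt K\le\sqrt{\psi(\lambda)}+C\|B\|\sqrt\varepsilon+o(1)<1/\sqrt{\theta'}$$

for small $\varepsilon$. Hence $\|S_J\|\le\lambda$ w.h.p. Apply (O2) to $\|S_J\|^{1/2}$, insert the result in (15), and let $\varepsilon\to0$ and then $\lambda\to\Phi$.

For the lower bound, let $u$ be a top left singular vector of $W_1$, and put $\omega_k=\|W_k^Hu\|^2/N$. Then $\omega_1\to\theta$, and $\min_{k\ge2}\omega_k\to1$ by (F1). With $S''=K^{-1}\sum_{k\ge2}f_kf_k^H$, maximizing over $H=uv^H$ gives

$$1+\delta_L^+\ge\Big\|\frac1K\sum_k\omega_kf_kf_k^H\Big\|\ge(1-o(1))\,\|S''+\theta f_1f_1^H/K\|.$$

The last norm is at least $\|S''\|\to\lambda_+$. If $\lambda_+<\lambda<\Phi$, then (F1) and (F3) give

$$\theta f_1^H(\lambda I-S'')^{-1}f_1/K\to\theta\psi(\lambda)>1,$$

so that norm exceeds $\lambda$ w.h.p. Thus $\delta_L^+\to\Gamma$. Finally, $\Gamma\ge2\sqrt\xi+\xi$ dominates the limit in (i), so $\delta_L\to\Gamma$ as well. ∎

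## Appendix E: Proof of Theorem 3

Put $n=\min(N_r,N_t)$. By (7) and (9) with $t=n$, we may assume that $\kappa\le CN_r$ and

$$\|\mathcal A(X)\|^2\ge\tfrac12\|X\|_F^2\quad\text{whenever }\|X\|_*\le7\sqrt L\|X\|_F.\tag{16}$$

*Step 1: The noise.* Define the seminorm

$$Z(v)=\sup_{X\ne0}\frac{|\langle v,\mathcal A(X)\rangle|}{\|\mathcal A(X)\|+\|X\|_*/\sqrt L}\le\min\big\{\|v\|,\sqrt L\|\mathcal A^*(v)\|\big\}.$$

Let $g\sim\mathcal{CN}(0,I_M)$ be independent of the design, and put $R=2N+M/D$. Write $g=g'+g''$, where $g''$ keeps the blocks with $\|g_k\|^2>R$. On such a block, $\|g_k\|^2\le2(D/M)(\|g_k\|^2-N)^2$, so $\mathbb E\|g''\|^2\le2D$. Hence, with probability at least $3/4$,

$$\|g''\|^2\le16D,\qquad\|g\|^2\le8M.$$

Fix such a $g$, and let $V=[W_1g_1',\dots,W_Kg_K']$. The functions $\|V\|_F$ and $\|V^Hu\|$, for a unit vector $u$, are $\sqrt R$-Lipschitz in the combiners. Their mean squares are at most $8MN_r$ and $8M$. By (F1) and a net in $u$, with probability at least $1-Ce^{-N_r}$,

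$$\|V\|_F\le C\sqrt{MN_r},\qquad\|V\|\le C\big(\sqrt M+\sqrt{RN_r}\big).$$

Since $K,D\ge N_t$, we have $RN_t\le3M$. Lemma 2 then gives $\|VF^H\|\le C\sqrt{M(N_r+N_t)}$, with total failure probability $Ce^{-n}$. As $\mathcal A^*(g')=VF^H/\sqrt M$, it follows that $Z(g)\le C\sqrt D$.

By Fubini's theorem and Markov's inequality, $\Pr_g(Z(g)\le C\sqrt D)\ge1/2$ outside a set of designs of probability $Ce^{-n}$. Fix a design outside this set. Since $Z$ is $1$-Lipschitz, Gaussian concentration gives $\Pr(Z(g)>C\sqrt D+s)\le e^{-cs^2}$.

The covariance of $e$ is at most $(\sigma^2\kappa N_t/M)I$. By Anderson's inequality [18], decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set. Hence

$$\mathbb EZ(e)^2\le C\sigma^2N_rN_tD/M,\qquad\Pr(Z(e)>\zeta)\le e^{-D}.$$

*Step 2: The estimators.* For $\Delta=\widehat H_1-H$, optimality and $\operatorname{rank}\Delta\le2L$ give

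$$\|\mathcal A(\Delta)\|^2\le2Z(e)\big(\|\mathcal A(\Delta)\|+\sqrt2\|\Delta\|_F\big).$$

By (16), $\|\Delta\|_F\le9Z(e)$, which proves (i).

For $\Delta=\widehat H_2-H$, we use the standard inequality $\|H+\Delta\|_*\ge\|H\|_*+\|\Delta\|_*-2\sqrt{2L}\|\Delta\|_F$; see [2]. When $Z(e)\le\zeta$, optimality gives

$$\tfrac12\|\mathcal A(\Delta)\|^2+2\zeta\|\Delta\|_*/\sqrt L\le2\zeta^2+12\zeta\|\Delta\|_F.$$

If $\|\Delta\|_F\ge\zeta$, the right side is at most $14\zeta\|\Delta\|_F$. Then (16) applies and gives $\|\Delta\|_F\le56\zeta$, which proves (ii).

*Step 3: The converse.* Channel use $k$ is equivalent to observing $U_k^H(Hv_k+n_k)$, where $\|v_k\|=1$ and $U_k$ has at most $N$ orthonormal columns. The information matrix of this Gaussian linear model has trace at most $M/\sigma^2$. So for some $L$ rows of $H$, the corresponding submatrix $\mathcal I$ has trace at most $LM/(\sigma^2N_r)$.

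On the channels supported on these rows, the minimax MSE equals $\operatorname{tr}\mathcal I^{-1}$, and is infinite if $\mathcal I$ is singular. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}\mathcal I^{-1}\ge\frac{(LN_t)^2}{\operatorname{tr}\mathcal I}\ge\sigma^2N_rN_t\frac{LN_t}M.$$

Using columns instead replaces $LN_t$ by $LN_r$. The larger of the two is at least $D/2$. ∎
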